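\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Parametrization and tolerances of M-matrices under\\ perturbations of arbitrary sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robustness of an M-matrix is easy to analyse when the perturbation has one sign, because the worst case is then known in advance. With mixed signs, the worst case is hidden among exponentially many principal submatrices or vertex matrices. We show that it can still be found in polynomial time. Our main theorem maximizes $b_S^TA_S^{-1}a_S$ over all principal submatrices $A_S$ of a not necessarily symmetric M-matrix, for arbitrary vectors $a,b$. It gives the exact range in which a rank-one perturbation of an M-matrix or an inverse M-matrix remains a P-matrix. This is a sharp boundary: the question is co-NP-complete for rank two, and for rank one it is co-NP-complete for positive definite, totally positive and H-matrices. The theorem also allows us to optimize any linear function over the nonconvex solution set of an inverse nonnegative interval system, and to decide the stability of an inverse nonnegative basis of a linear program when all its coefficients vary.
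\end{abstract}

\section{Introduction}

Conclusions about an optimization problem often rest on a property of a matrix. For instance, a linear complementarity problem is uniquely solvable for every right-hand side exactly when its matrix is a P-matrix. Hlad\'ik \cite{Hla17} asked how far a matrix can move, along a direction or within a neighbourhood, before such a property is lost. Several of his efficient answers come from monotonicity, which needs a perturbation of one sign. Yet a change as simple as moving a resource from one sector of an economy to another raises some coefficients and lowers others.

The difficulty is seen most clearly for the P-matrix property of $A-\delta ab^T$. The admissible values of $\delta$ are determined by the extremes of
\begin{equation}\label{eqF}
f(S):=b_S^TA_S^{-1}a_S,\qquad S\subseteq\{1,\dots,n\},
\end{equation}
where $A_S$ is a principal submatrix of $A$. It is shown in \cite{Hla17} that the whole matrix gives the maximum if $A$ is an M-matrix and $ab^T\geq0$. For other signs, the formula given there runs through all $2^n-1$ submatrices. We prove that for an M-matrix no sign assumption is needed to optimize \eqref{eqF} in polynomial time. The same problem turns out to govern interval linear systems and tolerances in linear programming.

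\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. The symbols $e$, $E$, $I$ and $e_i$ stand for the vector of ones, the matrix of ones, the identity matrix and a unit vector. Inequalities and absolute values are entrywise. For $S\subseteq[n]$, the subvector of $a$ indexed by $S$ is $a_S$, the columns of $A$ indexed by $S$ form $A_{*S}$, and $\lambda(S)=\sum_{i\in S}\lambda_i$. We put $\det(A_\emptyset)=1$ and $f(\emptyset)=0$. An interval matrix is a set $\iv{A}=\{A;\ \underline{A}\leq A\leq\overline{A}\}$. It is said to have a property if all its members have it, and it is \emph{regular} if they are all nonsingular. Inputs are rational, and running time is measured in the bit model.

\paragraph{Earlier work.}
Recognizing P-matrices is co-NP-complete \cite{Cox94}. Principal minors of rank-one perturbations of M-matrices were studied for nonnegative perturbations in \cite{BieRan14,Hla17}.

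For interval linear systems, checking regularity and bounding one coordinate of the solutions are intractable in general \cite{PolRoh93,RohKre95}. If the interval matrix is inverse nonnegative, the smallest box containing the solutions can be found efficiently \cite{BarNud74,Neu90}; see the survey \cite{Hla17b}. That box does not determine the range of a difference $x_i-x_j$, or of a reduced cost. We know of no earlier polynomial algorithm for a general linear function of the solution.

The closest results concern the symmetric case $A=A^T$, $a=b$. There $-f(S)$ is the minimum of $x^TAx-2a^Tx$ over the vectors supported in $S$, and the problem becomes interesting when each index has a cost. Atamt\"urk and G\'omez \cite{AtaGom18} solved it by submodular minimization when $a$ has one sign. Han, G\'omez and Pang \cite{HanGomPan22} removed the sign restriction, and its polyhedral structure is studied in \cite{Liu24}. The submodularity in these works comes from minimizing a quadratic form, and there is no such form behind \eqref{eqF} when $A\neq A^T$ or $a\neq b$. Our theorem allows costs, so it contains the symmetric problem as a special case.

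We borrow three ideas. Sorting a mixture of solutions coordinate by coordinate underlies the Lov\'asz extension \cite{Lov83} and its continuous version \cite{Bach19}. Separate indicators for positive and negative parts are used in \cite{HanGomPan22}. Transfers of mass are a standard tool of majorization \cite{MOA11}. What we add is an integrated form of the complementarity conditions, which survives sorting and yet loses nothing.

\paragraph{Special matrices and the structure of the paper.}
A square matrix is a \emph{P-matrix} if its principal minors are positive, \emph{totally positive} if all its minors are, and a \emph{Z-matrix} if no off-diagonal entry is positive. It is \emph{inverse nonnegative} if it has a nonnegative inverse. An \emph{M-matrix} is an inverse nonnegative Z-matrix, and its inverse is an \emph{inverse M-matrix}. We call $A$ an \emph{H-matrix} if the matrix with diagonal $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$ is an M-matrix.

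We use the following standard facts \cite{BerPle94}. A Z-matrix is an M-matrix if and only if it is a P-matrix. For $N\geq0$, the matrix $I-N$ is an M-matrix if and only if $\rho(N)<1$. If $A$ is an M-matrix, then so is $A_S$, and
\begin{equation}\label{eqMon}
0\leq A_S^{-1}\leq (A^{-1})_S.
\end{equation}
We also use the determinant formula for a rank-one update,
\begin{equation}\label{eqDet}
\det\big((A-\delta ab^T)_S\big)=\det(A_S)\,(1-\delta f(S)).
\end{equation}

Section~\ref{sM} proves the main theorem. Section~\ref{sP} applies it to the P-matrix property and shows where tractability ends. Section~\ref{sIN} treats interval systems and linear programs.

\section{M-matrices}\label{sM}

Throughout this section, $A\in\Q^{n\times n}$ is an M-matrix, $a,b\in\Q^n$ are arbitrary, and $\lambda\in\Q^n$ is nonnegative.

\begin{theorem}\label{thmMain}
The value
$$
f^*:=\max_{S\subseteq[n]}\ \big\{b_S^TA_S^{-1}a_S-\lambda(S)\big\}
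$$
and a set $S$ attaining it can be computed exactly in deterministic polynomial time.
\end{theorem}

We will construct a concave function of $2n$ real variables whose maximum is $f^*$ and whose values are given by small linear programs. Put
$$
\mu:=|b|^TA^{-1}e.
$$

\paragraph{Complementary points.}
The vector $A_S^{-1}a_S$, completed by zeros, satisfies $x_i(Ax-a)_i=0$ for every $i$. The first lemma says that nothing is gained by weakening these equations to $x_i(Ax-a)_i\leq0$. It also bounds the gain from violating the inequalities.

\begin{lemma}\label{lemPoint}
Let $\eta\geq0$, let $x\in\R^n$ vanish outside $U\subseteq[n]$, and put $r=Ax-a$. Suppose that $r_i\leq\eta$ whenever $x_i>0$, and $r_i\geq-\eta$ whenever $x_i<0$. Then
$$
b^Tx-\lambda(U)\leq f^*+\mu\eta.
$$
\end{lemma}

\begin{proof}
Since $\lambda\geq0$ and $f^*\geq0$, we may assume that $U$ is the support of $x$ and is nonempty. Put $a'=a+\eta\operatorname{sgn}(x)$ and $d_i=(a'-Ax)_i/x_i$ for $i\in U$. By assumption $d_i\geq0$. The diagonal matrix $D$ with these entries satisfies $(A_U+D)x_U=a'_U$.

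Every matrix $B$ indexed by $U$ has the expansion
$$
\det(B+D)=\sum_{S\subseteq U}\det(B_S)\prod_{i\in U\setminus S}d_i.
$$
For $B=A_U$, it shows that $\det(A_U+D)>0$ and that the numbers
$$
\theta_S:=\frac{\det(A_S)\prod_{i\in U\setminus S}d_i}{\det(A_U+D)}
$$
are nonnegative with sum one. For $B=A_U-a'_Ub_U^T$, together with \eqref{eqDet}, it gives
$$
b^Tx=b_U^T(A_U+D)^{-1}a'_U=\sum_{S\subseteq U}\theta_S\, b_S^TA_S^{-1}a'_S.
$$
By \eqref{eqMon}, each $b_S^TA_S^{-1}a'_S$ is at most $f(S)+\mu\eta\leq f^*+\lambda(U)+\mu\eta$.
\end{proof}

\paragraph{Profiles.}
Now we replace a point by a monotone family of points, and impose the conditions of Lemma~\ref{lemPoint} only after integration. Let
$$
\mathcal{D}:=\{(p,q)\in\R^n\times\R^n;\ 0\leq p\leq q\leq e\}.
$$
A \emph{profile of type} $(p,q)\in\mathcal{D}$ is a pair $(x,\eps)$, where $\eps\geq0$ and $x\colon[0,1)\to\R^n$ is a step function with finitely many steps. We require for each $i$ that $x_i$ be nonincreasing and that
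\begin{enumerate}[(P1)]
\item $x_i\geq0$ on $[0,p_i)$, \ $x_i=0$ on $[p_i,q_i)$, \ $x_i\leq0$ on $[q_i,1)$;
\item $\int_0^t(Ax-a)_i\leq\eps$ for all $t\in[0,p_i]$;
\item $\int_t^1(Ax-a)_i\geq-\eps$ for all $t\in[q_i,1]$.
\end{enumerate}
The \emph{value} of the profile is
\begin{equation}\label{eqVal}
\int_0^1b^Tx-2\mu\eps-\lambda^T(e-q+p),
\end{equation}
and $\Phi(p,q)$ is the supremum of the values of all profiles of type $(p,q)$. Every type has the profile $x=0$, $\eps=\|a\|_\infty$.

Values at finitely many points play no role, and we take the steps to be closed on the left. Replacing $x(t),a,b,p,q$ by $-x(1-t),-a,-b,e-q,e-p$ preserves the value and exchanges (P2) with (P3). This is what we mean below by symmetry.

Consider a grid $0=t_0<\dots<t_m=1$ containing all $p_i$ and $q_i$, and put $\ell_k=t_k-t_{k-1}$. Suppose that $x$ equals $x^k$ on $[t_{k-1},t_k)$. The integrals in (P2) and (P3) are then affine in $t$ between the nodes. So $(x,\eps)$ is a profile if and only if $\eps\geq0$, $x^1\geq\dots\geq x^m$, and for all $i,k$
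\begin{equation}\label{eqLP}
\begin{aligned}
&x^k_i\geq0,\quad \textstyle\sum_{l\leq k}\ell_l(Ax^l-a)_i\leq\eps &&\text{if } t_k\leq p_i,\\
&x^k_i\leq0,\quad \textstyle\sum_{l\geq k}\ell_l(Ax^l-a)_i\geq-\eps &&\text{if } t_{k-1}\geq q_i,\\
&x^k_i=0 &&\text{otherwise}.
\end{aligned}
\end{equation}

\paragraph{Exactness.}
The individual steps of a profile may violate the conditions of Lemma~\ref{lemPoint}. We repair them by spreading the profile out as far as possible without changing its mean.

\begin{lemma}\label{lemExact}
We have $\max_{\mathcal{D}}\Phi=f^*$.
\end{lemma}

\begin{proof}
Inequality ``$\geq$''. Let $S$ be optimal, and let $x$ be constantly equal to $A_S^{-1}a_S$, completed by zeros. Take $(p_i,q_i)=(0,1)$ for $i\notin S$. For $i\in S$, take $p_i=q_i=1$ if $x_i\geq0$, and $p_i=q_i=0$ otherwise. Then $(x,0)$ is a profile of value $f^*$.

Inequality ``$\leq$''. Let $(x,\eps)$ be a profile of type $(p,q)$, and choose a grid containing all $p_i$, all $q_i$ and all jumps of $x$. Let $\mathcal{Y}$ be the set of step functions $y=(y^1,\dots,y^m)$ on this grid such that $(y,\eps)$ is a profile of the same type and $\int_0^1y=\int_0^1x$. This is a nonempty polyhedron.

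The set $\mathcal{Y}$ is bounded. Indeed, let $U=\{i;\ y^1_i>0\}$. For $i\in U$ we have $(Ay^1)_i\leq a_i+\eps/\ell_1$ by \eqref{eqLP}, and $a_{ij}y^1_j\geq0$ for $j\notin U$. Hence $A_Uy^1_U\leq a_U+(\eps/\ell_1)e$. Multiplying by $A_U^{-1}\geq0$ bounds $y^1$ from above. By symmetry $y^m$ is bounded from below, and the other steps lie between the two.

Choose $y\in\mathcal{Y}$ maximizing $\sum_k\ell_k\|y^k\|_2^2$, and put $r^k=Ay^k-a$. Since $A$ is a Z-matrix and $y^k\geq y^{k+1}$,
\begin{equation}\label{eqTie}
y^k_i=y^{k+1}_i\quad\Longrightarrow\quad r^k_i\leq r^{k+1}_i.
\end{equation}
We claim that
\begin{equation}\label{eqClaim}
k\geq2,\ \ y^k_i>0\quad\Longrightarrow\quad r^k_i\leq0.
\end{equation}
Suppose that this fails for some $i$, and take the largest $k$ for which it fails. Then $t_k\leq p_i$. By \eqref{eqTie}, either $k=m$ or $y^k_i>y^{k+1}_i$.

Write $R_l=\int_0^{t_l}(Ay-a)_i$. We have $R_0,\dots,R_k\leq\eps$, and $R_{k-1}<\eps$ because $r^k_i>0$. Let $s\in\{1,\dots,k-1\}$ be the least index such that $R_s,\dots,R_{k-1}$ are all smaller than $\eps$. If $s>1$, then $R_{s-1}=\eps$, whence $r^{s-1}_i\geq0>r^s_i$. In that case $y^{s-1}_i>y^s_i$ by \eqref{eqTie}.

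Increase $y^s_i$ by $\tau/\ell_s$ and decrease $y^k_i$ by $\tau/\ell_k$, where $\tau>0$ is small. The mean is unchanged. Monotonicity and (P1) persist, by the strict inequalities just found and by $y^k_i>0$. It remains to check (P2) and (P3).
\begin{itemize}
\item In row $i$, the only $R_l$ that change are $R_s,\dots,R_{k-1}$, and these have slack. Condition (P3) is unaffected because $t_k\leq q_i$.
\item Consider a row $j\neq i$. No integral $\int_0^ty_i$ has decreased, and no integral $\int_t^1y_i$ has increased. Since $a_{ji}\leq0$, both conditions still hold.
\end{itemize}
The new function therefore lies in $\mathcal{Y}$. But the sum of squares has grown by
$$
2\tau(y^s_i-y^k_i)+\tau^2(1/\ell_s+1/\ell_k)>0,
$$
a contradiction. This proves \eqref{eqClaim}. By symmetry, $k\leq m-1$ and $y^k_i<0$ imply $r^k_i\geq0$.

For the two remaining cases, \eqref{eqLP} gives $r^1_i\leq\eps/\ell_1$ if $y^1_i>0$, and $r^m_i\geq-\eps/\ell_m$ if $y^m_i<0$. So Lemma~\ref{lemPoint} applies to $y^k$ with
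$$
U_k=\{i;\ t_k\leq p_i\text{ or }t_{k-1}\geq q_i\},
$$
where $\eta=\eps/\ell_k$ for $k\in\{1,m\}$ and $\eta=0$ otherwise. Multiply the resulting inequalities by $\ell_k$ and add them. As $\sum_k\ell_k\lambda(U_k)=\lambda^T(e-q+p)$, we obtain
$$
\int_0^1b^Tx-\lambda^T(e-q+p)\leq f^*+2\mu\eps.
$$
Thus the value \eqref{eqVal} is at most $f^*$.
\end{proof}

\paragraph{Concavity.}
Two profiles of different types cannot simply be averaged, since that would destroy (P1). We merge them by sorting instead.

\begin{lemma}\label{lemConc}
The function $\Phi$ is concave on $\mathcal{D}$.
\end{lemma}

\begin{proof}
Let $(x,\eps)$ and $(x',\eps')$ be profiles of types $(p,q)$ and $(p',q')$. Let $\theta,\theta'>0$ have sum one. Put $\bar p=\theta p+\theta'p'$, and define $\bar q$ and $\bar\eps$ likewise.

We construct each coordinate $z_j$ of a new step function separately. Cut $x_j$ at $p_j,q_j$ and $x'_j$ at $p'_j,q'_j$. Multiply the lengths of the steps of $x_j$ by $\theta$, and those of $x'_j$ by $\theta'$. Lay all these steps along $[0,1)$ in three groups: first those from $[0,p_j)$ and $[0,p'_j)$, then those from $[p_j,q_j)$ and $[p'_j,q'_j)$, and then the rest. Within each group, merge the two sequences into nonincreasing order, keeping the order within each sequence.

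By (P1), the resulting function $z_j$ is nonincreasing and satisfies (P1) for the type $(\bar p,\bar q)$. Moreover, $\int_0^1z=\theta\int_0^1x+\theta'\int_0^1x'$.

Among the subsets of $[0,1)$ of measure $t$, the set $[0,t)$ maximizes the integral of a nonincreasing function. Hence, whenever $s,s'\in[0,1]$ and $t=\theta s+\theta's'$,
\begin{equation}\label{eqSort}
\int_0^tz_j\ \geq\ \theta\int_0^sx_j+\theta'\int_0^{s'}x'_j\qquad\text{for all }j.
\end{equation}
Fix $i$ and $t\leq\bar p_i$. The part of $z_i$ on $[0,t)$ is made of the part of $x_i$ on some $[0,s)$ and the part of $x'_i$ on some $[0,s')$, where $s\leq p_i$, $s'\leq p'_i$ and $t=\theta s+\theta's'$. For these $s,s'$, inequality \eqref{eqSort} is an equality when $j=i$. Multiply \eqref{eqSort} by $a_{ij}$, which is nonpositive for $j\neq i$, and sum over $j$. This gives
$$
\int_0^t(Az-a)_i\ \leq\ \theta\int_0^s(Ax-a)_i+\theta'\int_0^{s'}(Ax'-a)_i\ \leq\ \bar\eps.
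$$
So (P2) holds, and (P3) follows by symmetry. Thus $(z,\bar\eps)$ is a profile of type $(\bar p,\bar q)$. Its value is the corresponding convex combination of the two given values, and taking suprema proves the lemma.
\end{proof}

\paragraph{The algorithm.}
Merging increases the number of steps. The next lemma shows that $2n+1$ steps always suffice.

\begin{lemma}\label{lemEval}
For rational $(p,q)\in\mathcal{D}$, the number $\Phi(p,q)$ is the optimal value of a linear program with $O(n^2)$ variables and constraints. It can be computed exactly in polynomial time.
\end{lemma}

\begin{proof}
Use the grid consisting only of $0$, $1$ and the numbers $p_i,q_i$. Given a profile, replace $x$ on each cell by its average there. This preserves monotonicity, (P1), the value, and the integrals in (P2) and (P3) at the nodes. Hence the averaged function satisfies \eqref{eqLP}. It follows that $\Phi(p,q)$ is the maximum of \eqref{eqVal} subject to \eqref{eqLP}, $x^1\geq\dots\geq x^m$ and $\eps\geq0$, with $m\leq2n+1$. This program is feasible, and it is bounded by Lemma~\ref{lemExact}.
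\end{proof}

We need the following form of the ellipsoid method \cite[Section~4.3]{GLS88}. Let $K$ be a compact convex set, given with a rational point $z_0$ and radii $r,R>0$ such that $K$ lies between the Euclidean balls of these radii about $z_0$. Suppose that we have a membership test for rational points which may answer arbitrarily on the boundary of $K$. Given rational $c$ and $\sigma>0$, one can find in oracle-polynomial time a point $y$ within distance $\sigma$ of $K$ such that $c^Tz\leq c^Ty+\sigma$ for every $z$ whose $\sigma$-ball lies in $K$. The running time is polynomial in the binary lengths of the data, including $\sigma$.

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Multiplying $A,a,b,\lambda$ by a common denominator multiplies the objective by that number. So we may assume that the data are integral.

Put $\beta=2\mu\|a\|_\infty+e^T\lambda$. The profile with $x=0$ shows that $\Phi\geq-\beta$, and \eqref{eqMon} shows that $f^*\leq\beta$. By Lemma~\ref{lemConc}, the set
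$$
K_0:=\{(p,q,\tau);\ (p,q)\in\mathcal{D},\ -\beta-2\leq\tau\leq\Phi(p,q)\}
$$
is convex. Its closure $K$ lies between the balls of radii $1/5$ and $R=2n+2\beta+1$ about $z_0=(\frac13e,\frac23e,-\beta-1)$. By Lemma~\ref{lemExact}, the maximum of $\tau$ on $K$ is $f^*$. Lemma~\ref{lemEval} decides membership in $K_0$, and by convexity $K_0$ contains the interior of $K$. Thus the ellipsoid method applies, with objective $\tau$.

Let $z^*$ maximize $\tau$ on $K$, and let $\sigma<1/5$. The $\sigma$-ball about $(1-5\sigma)z^*+5\sigma z_0$ lies in $K$. Hence the last coordinate of the returned point differs from $f^*$ by at most $(5R+1)\sigma$.

By Cramer's rule, $f^*$ is a fraction with denominator at most $H=n!\max_{i,j}|a_{ij}|^n$. Choose $\sigma$ so that $(5R+1)\sigma<1/(2H^2)$. Then $f^*$ is the only such fraction within the error bound, and continued fractions recover it in polynomial time.

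To find a maximizer, start with $U=[n]$ and examine each index once. Delete $i$ from $U$ if the problem restricted to $U\setminus\{i\}$ still has the value $f^*$. At the end, $U$ has an optimal subset, and every optimal subset contains every index of $U$. So $U$ is optimal.
\end{proof}

\begin{remark}
The proofs reveal a geometric property of the generally nonconvex set
$$
\Sigma=\{x;\ x_i(Ax-a)_i\leq0\ \forall i\}.
$$
Each of its points is a constant profile with $\eps=0$. Merge such profiles as in Lemma~\ref{lemConc}, and then spread the result as in Lemma~\ref{lemExact}. This shows that every point of the convex hull of $\Sigma$ is a convex combination of a \emph{chain} $y^1\geq\dots\geq y^m$ of points of $\Sigma$.
\end{remark}

\section{P-matrix property}\label{sP}

\paragraph{Parametrization.}
Let $A$ be a P-matrix. A value $\delta$ is \emph{admissible} for the direction $\tilde A$ if $A-\delta\tilde A$ is a P-matrix. For $\tilde A=ab^T$, formula \eqref{eqDet} shows, as in \cite{Hla17}, that the admissible values form the interval
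\begin{equation}\label{eqRange}
\Big(\frac{1}{\min_Sf(S)},\ \frac{1}{\max_Sf(S)}\Big).
\end{equation}
A zero denominator means that the interval is unbounded on that side.

\begin{theorem}\label{thmPar}
Let $A$ be an M-matrix or an inverse M-matrix, and let $a,b$ be arbitrary. Then the interval \eqref{eqRange} can be computed exactly in polynomial time. So can a principal minor that vanishes at each finite endpoint.
\end{theorem}

\begin{proof}
For an M-matrix, apply Theorem~\ref{thmMain} with $\lambda=0$ to $b$ and to $-b$. Suppose next that $B=A^{-1}$ is an M-matrix, and let $T=[n]\setminus S$. The matrix $A_S^{-1}$ is the Schur complement of $B_T$ in $B$. Therefore
$$
f(S)=b^TBa-(B^Tb)_T^T\,B_T^{-1}\,(Ba)_T,
$$
and Theorem~\ref{thmMain} gives both extremes of the right-hand side over $T$.
\end{proof}

\begin{example}
Let
$$
A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad
a=\begin{pmatrix}1\\-1\end{pmatrix},\qquad
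b=\begin{pmatrix}1\\1\end{pmatrix}.
$$
Here $b^TA^{-1}a=0$, so the determinant of $A-\delta ab^T$ does not depend on $\delta$. However, $f(\{1\})=\frac12$ and $f(\{2\})=-\frac12$, and the admissible interval is $(-2,2)$. Unlike in the case $ab^T\geq0$, the whole matrix says nothing about the answer.
\end{example}

\paragraph{Other directions and other classes.}
Besides M-matrices, \cite{Hla17} lists three efficiently recognizable classes of P-matrices: positive definite matrices, totally positive matrices, and H-matrices with positive diagonal. Theorem~\ref{thmPar} extends to none of them unless $\mathrm{P}=\mathrm{NP}$.

Most of our reductions start from the maximum edge biclique problem, which is NP-complete \cite{Pee03}. Given a bipartite graph with $m$ vertices on each side and an integer $\kappa\geq1$, it asks for a complete bipartite subgraph with at least $\kappa$ edges. Put $\gamma=m^2$, let $G$ be $\gamma+1$ times the biadjacency matrix, and let $C=G-\gamma E$. For $U,V\subseteq[m]$, denote by $g(U,V)$ and $c(U,V)$ the sums of the entries of $G$ and $C$ over $U\times V$. Then $c(U,V)=|U||V|$ if $U,V$ span a biclique, and $c(U,V)<0$ otherwise. So it is co-NP-hard to decide whether
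\begin{equation}\label{eqBic}
c(U,V)<\kappa\qquad\text{for all }U,V\subseteq[m].
\end{equation}

\begin{theorem}\label{thmHard}
Deciding whether $A-\tilde A$ is a P-matrix is co-NP-complete in each of the following cases:
\begin{enumerate}[(i)]
\item $A$ is an M-matrix and $\tilde A$ has rank two;
\item $A$ is a Z-matrix and $\tilde A$ has rank one;
\item $A$ is an H-matrix with positive diagonal and $\tilde A$ has rank one;
\item $A$ is both positive definite and totally positive, and $\tilde A$ has rank one.
\end{enumerate}
\end{theorem}

\begin{proof}
A nonpositive principal minor certifies a negative answer, so the problems are in co-NP. Consider
$$
W=\begin{pmatrix}I&-C\\-\frac1\kappa E&I\end{pmatrix}.
$$
Its principal minor with the indices $U$ in the first block and $V$ in the second equals $1-c(U,V)/\kappa$. So $W$ is a P-matrix if and only if \eqref{eqBic} holds. For (i), (ii) and (iii), take $\tilde A=A-W$ with $A$ equal to
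$$
\begin{pmatrix}I&-G\\0&I\end{pmatrix},\qquad
\begin{pmatrix}I&-G\\-\frac1\kappa E&I\end{pmatrix},\qquad
\begin{pmatrix}I&-C\\0&I\end{pmatrix},
$$
respectively.

For (iv), let integers $2\leq k_1<\dots<k_n$ and $\kappa\geq2$ be given, and write $k_S=\prod_{j\in S}k_j$. Deciding whether $k_S=\kappa$ for some $S$ is NP-hard. Indeed, in an instance of exact cover by distinct 3-sets \cite{GarJoh79}, label the elements by the first primes. Let $k_j$ be the product of the labels in a set, and let $\kappa$ be the product of all labels.

Put $x_j=(k_j-1)/(k_j+1)$ and $a_{ij}=1/(x_i+x_j)$. Since $0<x_1<\dots<x_n<1$, Cauchy's determinant formula shows that $A$ is totally positive. Being symmetric, it is positive definite as well. For each $S$ there is a partial fraction expansion
$$
1-\prod_{j\in S}\frac{\xi-x_j}{\xi+x_j}=\sum_{j\in S}\frac{w_j}{\xi+x_j}.
$$
Substituting $\xi=x_i$ for $i\in S$ shows that $w=A_S^{-1}e$. At $\xi=1$ the left-hand side is $1-1/k_S$, and at $\xi=-1$ it is $1-k_S$. Hence, for
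$$
a=e,\qquad b_j=\frac{\kappa}{x_j+1}+\frac{1}{\kappa(x_j-1)},
$$
we obtain
$$
f(S)=\kappa+\frac1\kappa-\frac{\kappa}{k_S}-\frac{k_S}{\kappa}\ \leq\ \omega:=\kappa+\frac1\kappa-2,
$$
with equality exactly when $k_S=\kappa$. Since $\omega>0$, formula \eqref{eqDet} shows that $A-\frac1\omega eb^T$ is a P-matrix if and only if no such $S$ exists.
\end{proof}

\paragraph{Bordered matrices.}
There is an equally sharp boundary for recognizing P-matrices that have the sign pattern of a Z-matrix outside a few rows and columns.

\begin{theorem}\label{thmBorder}
Consider matrices that become Z-matrices when their last $h$ rows and columns are deleted. Recognizing P-matrices among them is polynomial for $h=1$ and co-NP-complete for $h=2$.
\end{theorem}

\begin{proof}
Let $A$ be a Z-matrix. By taking Schur complements, $\left(\begin{smallmatrix}A&a\\b^T&\alpha\end{smallmatrix}\right)$ is a P-matrix if and only if $A$ is an M-matrix and $\alpha>\max_Sf(S)$. Theorem~\ref{thmMain} decides this.

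For $h=2$, consider
\begin{equation}\label{eqTwo}
M(u,v)=\begin{pmatrix}
I&-G&0&e\\
0&I&v&0\\
u^T&-\gamma m\,e^T&\kappa&m\\
0&-\gamma e^T&0&1
\end{pmatrix}
\end{equation}
with $u=v=e$. Keep the indices $U$ in the first block, $V$ in the second block, and the last two indices. The part indexed by $U,V$ has determinant one, and its Schur complement is
$$
\begin{pmatrix}\kappa-g(U,V)+\gamma m|V|&\ m-|U|\\ \gamma|V|&1\end{pmatrix}.
$$
This has determinant $\kappa-c(U,V)$. Its top left entry is at least the determinant, as the off-diagonal entries are nonnegative. Each principal minor of $M(e,e)$ is $1$ or a principal minor of one of these complements. So $M(e,e)$ is a P-matrix if and only if \eqref{eqBic} holds.
\end{proof}

\section{Inverse nonnegative matrices}\label{sIN}

By Kuttler's theorem \cite{Kut71}, an interval matrix is inverse nonnegative if and only if $\underline A$ and $\overline A$ are. This class contains the interval M-matrices. After changing the signs of alternate rows and columns, it also contains the totally positive interval matrices \cite{Hla17b}.

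\paragraph{Interval linear systems.}
The solution set $\{A^{-1}b;\ A\in\iv A,\ b\in\iv b\}$ is a polyhedron within each orthant \cite{Neu90}. When $\iv b$ has mixed signs, it can be nonconvex and can meet exponentially many orthants. Linear optimization over it is nevertheless tractable, even with an uncertain objective.

\begin{theorem}\label{thmInt}
Let $\iv A$ be an inverse nonnegative interval matrix, and let $\iv b,\iv c$ be arbitrary interval vectors. Then the endpoints of the interval
$$
\{c^TA^{-1}b;\ A\in\iv A,\ b\in\iv b,\ c\in\iv c\},
$$
together with data attaining them, can be computed exactly in polynomial time.
\end{theorem}

\begin{proof}
We first remove the uncertainty from the vectors. We have
$$
c^TA^{-1}b=\begin{pmatrix}1&\underline c^T&0\end{pmatrix}
\begin{pmatrix}1&-(c-\underline c)^T&0\\0&A&-(b-\underline b)\\0&0&1\end{pmatrix}^{-1}
\begin{pmatrix}0\\ \underline b\\1\end{pmatrix}.
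$$
The block matrix ranges over an interval matrix. It is block triangular, with inverse nonnegative diagonal blocks and nonpositive off-diagonal blocks, so it is inverse nonnegative. We may therefore assume that $b$ and $c$ are fixed.

Let $P$ and $Q$ have columns indexed by the pairs $(i,j)$, equal to $(\overline a_{ij}-\underline a_{ij})e_i$ and $e_j$, respectively. The members of $\iv A$ are the matrices $\overline A-PDQ^T$ with $D$ diagonal and $0\leq D\leq I$. As a function of one diagonal entry of $D$, the expression $c^TA^{-1}b$ is linear-fractional with no pole on $[0,1]$, and hence monotone. So its extremes are attained at matrices $\overline A-P_{*S}Q_{*S}^T$.

Put $N=Q^T\overline A^{-1}P\geq0$. For every $t\in[0,1]$,
$$
\det(\overline A)\det(I-tN)=\det(\overline A-tPQ^T)\neq0.
$$
Since $\rho(N)$ is an eigenvalue of $N$, this forces $\rho(N)<1$. Thus $I-N$ is an M-matrix. By the Woodbury formula,
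$$
c^T(\overline A-P_{*S}Q_{*S}^T)^{-1}b
=c^T\overline A^{-1}b+\big(P^T\overline A^{-T}c\big)_S^T\,(I-N)_S^{-1}\,\big(Q^T\overline A^{-1}b\big)_S.
$$
Theorem~\ref{thmMain} finds the maximum and the minimum of the last term over $S$.
\end{proof}

\paragraph{Regularity.}
We obtain a new class of interval matrices for which regularity can be decided efficiently.

\begin{corollary}\label{corReg}
Consider interval matrices that become inverse nonnegative when their last $h$ rows and columns are deleted. Checking their regularity is polynomial for $h=1$ and co-NP-hard for $h=2$.
\end{corollary}

\begin{proof}
The interval matrix $\left(\begin{smallmatrix}\iv A&\iv b\\ \iv c^T&\iv\alpha\end{smallmatrix}\right)$ is regular if and only if $\iv\alpha$ is disjoint from the interval in Theorem~\ref{thmInt}.

For $h=2$, let $u$ and $v$ in \eqref{eqTwo} range over $[0,1]^m$. The Schur complement calculation from Theorem~\ref{thmBorder} gives $\det M(u,v)=\kappa-u^TCv$. This is positive at $u=v=0$, and its minimum is attained at $0/1$ vectors. So the interval matrix is regular if and only if \eqref{eqBic} holds.
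\end{proof}

\paragraph{Tolerances in linear programming.}
Consider the program $\min\{c^Tx;\ Ax=b,\ x\geq0\}$ with $A\in\iv A$, $b\in\iv b$ and $c\in\iv c$, where $A$ is now rectangular. A basis $B$ is \emph{stable} if, for every choice of the data, $A_{*B}$ is nonsingular and
\begin{equation}\label{eqBasis}
A_{*B}^{-1}b\geq0,\qquad c_B^TA_{*B}^{-1}A_{*j}\leq c_j\quad\forall j\notin B.
\end{equation}
Checking stability is co-NP-hard in general; see \cite{Hla14}. In the second condition, an uncertain inverse stands between two vectors of arbitrary signs, which is the situation of Theorem~\ref{thmInt}.

The tolerance approach \cite{Wen85} asks for the largest simultaneous variation that keeps a basis optimal. Fix nominal data for which $B$ satisfies \eqref{eqBasis}, and a nonnegative weight for each coefficient. Let each coefficient of $A$, $b$ and $c$ vary by at most $\delta$ times its weight, and let $\delta^*$ be the supremum of the $\delta$ for which $B$ is stable.

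\begin{corollary}\label{corLP}
If $\iv A_{*B}$ is inverse nonnegative, then stability of $B$ can be decided in polynomial time. If the basis matrix is inverse nonnegative for all variations up to a given $\delta_0$, then $\min\{\delta^*,\delta_0\}$ can be computed to accuracy $2^{-k}$ in time polynomial in $k$ and the input size.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thmInt} to each $e_i^TA_{*B}^{-1}b$ and each $c_B^TA_{*B}^{-1}A_{*j}$. Compare the minima of the former with $0$, and the maxima of the latter with $\underline c_j$. The data sets grow with $\delta$, so the second statement follows by bisection on $[0,\delta_0]$.
\end{proof}

With unit weights, any $\delta_0$ below the max-norm inverse nonnegativity radius of the basis matrix will do. That radius is computed in \cite{Hla17}.

\section{Conclusion}

For an M-matrix, the worst case of a rank-one perturbation can be found in polynomial time whatever the signs of the perturbation. The reason is that the complementarity conditions have an exact concave relaxation, obtained by sorting and integrating. Tractability is lost with a second rank-one term, with a second arbitrary row and column, or with a positive definite, totally positive or H-matrix in place of the M-matrix.

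Our algorithm uses the ellipsoid method with a linear program in each step, and we make no claim about its practical speed. It remains open whether Theorem~\ref{thmMain} admits a strongly polynomial algorithm, or a formulation as a single linear program of polynomial size.

\end{document}
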